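# Near-Optimal Denoising of Arbitrary Multi-Subspace Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for noisy data near a union of subspaces usually require separated subspaces and well-spread points. We show that neither assumption is needed to recover the clean data. Let $N$ points lie anywhere in $L$ arbitrary $d$-dimensional subspaces of $\mathbb R^n$, each corrupted by Gaussian noise of norm about $\varepsilon$. The clean data matrix may have full rank. When there are few points per subspace and the noise is not too small, a constrained $\ell_1$ program attains the exact asymptotic minimax risk, which knowledge of the labels would not improve. Our main result covers every noise level. For any $\gamma>0$, polynomially many subspaces and a large enough polynomial number of points, a polynomial-time algorithm has mean squared error $O(n^\gamma\varepsilon^2d/n)$. This is within a factor $O(n^\gamma)$ of the best error achievable when the subspaces themselves are known. The proof combines a new covering algorithm for unions of subspaces with a semidefinite program.

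**Index Terms:** Union of subspaces, high-rank denoising, $\ell_1$-minimization, minimax risk, projective clustering, sum of squares.

## I. Introduction

Many high-dimensional datasets consist of several classes, each close to a low-dimensional subspace. A standard way to process them is to represent each point sparsely in terms of the others, cluster the points using the coefficients, and remove the noise by principal component analysis (PCA) within each cluster [2], [3].

Elhamifar, Soltanolkotabi and Sastry [1] analyze the first step for deterministic subspaces and points. For a noisy point $y$ and a noisy dictionary $Y$, they consider
$$\min\|c\|_1\quad\text{s.t.}\quad\|y-Yc\|\le\text{const}\cdot\varepsilon .$$
If the subspace incoherence $\mu$ and inradius $r$ satisfy $\mu+\varepsilon<r$, they show that points from the subspace of $y$ reconstruct it with error $O(\varepsilon)$. This bound exceeds $\varepsilon$, so it does not show that any noise has been removed. The analyses in [3]–[6] also assume separation and well-spread data, and the noise they tolerate grows no faster than $n^{1/4}$.

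We ask how much noise can be removed efficiently with no assumption on the arrangement or the points. PCA on the whole dataset has mean squared error $O(\varepsilon^2(Ld/n+Ld/N))$, which is useless once $Ld\ge n$. Fitting a union of subspaces is NP-hard [7]. The approximation algorithms of [8], [9] and the covers of [10] have cost exponential in $d$. Strong results are known for mixtures of spherical Gaussians [11]–[13], where each class is a single point.

**Paper Contributions.** We prove three results for arbitrary arrangements and arbitrary points.

1. With few points per subspace and noise that is not too small, an $\ell_1$ program is minimax optimal, including the constant.
2. With polynomially many points, a polynomial-time estimator replaces the factor $L$ in the PCA term $Ld/n$ by $L^{1/t}$, for any fixed $t$ and at every noise level. Its error vanishes for $\varepsilon\ll(n^{1-\gamma}/d)^{1/2}$, while the information-theoretic limit is $(n/d)^{1/2}$.
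3. Points near a union of subspaces can be covered by polynomially many subspaces of dimension $O(dL^{1/t})$, in time polynomial in both $L$ and $d$.

To our knowledge, no polynomial-time estimator was previously known to approach the minimax risk on this class when $Ld\gg n$.

Several ingredients are borrowed. The first result combines Stein's unbiased risk estimate [14], the usual argument for $\ell_1$-constrained prediction [15] and the shape interaction matrix [16]. The covering algorithm uses a regularized form of the scaling of Tyler [17] and Forster [18]. That scaling is known to find a subspace holding more than a $d/n$ fraction of the data [19], [20], and tensor powers lower this fraction for smoothed data [21]. Reweighting by squared inner products appears in [22]. The semidefinite program builds on the polynomial embedding of [23], the dimension count of [10], the projection of noise tensors in [13] and the sum-of-squares method [11], [12].

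**Paper Organization.** Section II gives the model and the results. Section III proves them, and Section IV lists what remains open. Three lemmas are proved in the appendices.

## II. Problem Formulation and Main Results

Let $\mathcal X$ be the set of matrices $X=[x_1\cdots x_N]\in\mathbb R^{n\times N}$ whose columns have norm at most one and lie in some union of $L$ subspaces of dimension at most $d$. We observe
$$Y=X+Z,$$
where $Z$ has independent $\mathcal N(0,\varepsilon^2/n)$ entries. The numbers $L$, $d$ and $\varepsilon>0$ are known. Subspaces may intersect or nearly coincide, and may contain any numbers of points.

Throughout, $n\ge2$, $1\le d\le n$ and $N\le e^{n/4}$. The letter $C$ denotes absolute constants. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Running times count arithmetic operations. As is customary, we ignore the exponentially small errors of eigenvalue and convex programming routines.

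**Definition 2.1 (denoising risk).** For an estimator $\hat X$, let
$$R(\hat X)=\sup_{X\in\mathcal X}\frac1N\,\mathbb E\|\hat X-X\|_F^2,\qquad R^*=\inf_{\hat X}R(\hat X).$$

Returning $Y$ has risk $\varepsilon^2$. Let $\rho=N/(Ld)$ be the sampling density and put $\theta=\rho/(\rho+\varepsilon^2)$. Our first estimator is $Y\hat B$, where
$$\hat B\in\operatorname*{argmin}_{B\in\mathbb R^{N\times N}}\ \|Y-YB\|_F^2+2\varepsilon^2\operatorname{tr}B\quad\text{s.t.}\quad\|B\|_1\le\theta N\sqrt d.\tag{2.1}$$

**Theorem 2.1 (few points).** *For every $\rho>0$,*
$$R(Y\hat B)\le\frac{\varepsilon^2}{\rho+\varepsilon^2}\left(1+C\Big(1+\frac1\varepsilon\Big)\rho\sqrt{\frac{d\log 2N}{n}}\right).$$
*If $\rho$ is an integer, then*
$$R^*\ge\Big(1-\frac9{\sqrt n}\Big)\frac{\varepsilon^2}{\rho+\varepsilon^2},$$
*and this lower bound also holds for estimators that are given the labels.*

Thus (2.1) is asymptotically minimax when $\rho^2d\log N\ll n\min(1,\varepsilon^2)$. Its guarantee deteriorates at small noise and stops improving at large $\rho$. The main theorem removes both limitations.

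**Theorem 2.2 (every noise level).** *For each even $t\ge2$ there is a randomized estimator, with expected running time $(nNL)^{O(t)}\log(2+1/\varepsilon)$, such that*
$$R(\hat X)\le C\varepsilon^2\left(\frac{(d+t)L^{1/t}}{n}+\min\{E_1,E_2\}\right),$$
*where*
$$E_1=\sqrt{\frac{d\log2N}{n}}+\frac{(16d)^tL^2\log n}{N},\qquad E_2=\sqrt d\,\Big(\frac{L^2\log n}{N}\Big)^{\frac1{4t+2}}.$$

**Corollary 2.3.** *Fix $a,\gamma>0$ and an even $t\ge a/\gamma$. If $L\le n^a$ and $N\ge L^2n^{4t+3}$, then a polynomial-time estimator has risk at most*
$$Ct\,n^\gamma\min\{1,\varepsilon^2d/n\}.$$
*Every estimator has risk at least $\frac1{11}\min\{1,\varepsilon^2d/n\}$, even if it is given the labels and the subspaces.*

Taking $t$ of order $\log 2L$ in Theorem 2.2 gives risk $C\varepsilon^2(d+\log L)/n$, with quasi-polynomial time and sample size.

Theorem 2.2 holds at every noise level because of the following deterministic result.

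**Theorem 2.4 (subspace covering).** *Suppose all but $N_0$ of the points $y_1,\dots,y_N\in\mathbb R^n$ lie within distance $\eta>0$ of a union of $L$ subspaces of dimension at most $d$. Given $L,d,\eta$, an integer $t\ge1$ and $\delta\in(0,1)$, one can find at most*
$$\big\lceil4L(16d)^{t-1}\log(1/\delta)\big\rceil$$
*subspaces of dimension at most $132\,dL^{1/t}$ whose union is within $3\eta$ of all but at most $\max\{2N_0,\delta N\}$ of the points. The running time is $(nNL)^{O(t)}\log(2+\max_j\|y_j\|/\eta)$.*

**Remark.** These results recover the points. They do not recover the labels, which need not be identifiable in this model.

**Example.** Let $L=n$ and $d=n^{1/4}$, so that the PCA bound is vacuous. For $\varepsilon=1$ and $\rho=n^{1/4}$, program (2.1) has the optimal risk $(1+o(1))n^{-1/4}$. For $N=n^3$, Theorem 2.2 with $t=2$ gives risk $O(\varepsilon^2n^{-1/4})$ for every $\varepsilon$. Larger $t$ and larger polynomial $N$ bring the exponent arbitrarily close to that of the optimal rate $\varepsilon^2n^{-3/4}$.

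## III. Multi-Subspace Denoising Theory

### A. Preliminary Lemmas

The first lemma supplies both lower bounds.

**Lemma 3.1.** *For each $a\ge2$ there is a prior on the unit ball of $\mathbb R^m$ under which every estimator of $u$ from $u+\mathcal N(0,vI)$ has mean squared error at least*
$$\frac{m^2}{m/v+m(m+2a)\,a/(a-1)}.$$

The second lemma spreads out any weighted point set by a contraction that substantially shrinks only a few directions. The number of these directions does not depend on the scale of the points.

**Lemma 3.2.** *Let $k\ge1$ and $\eta>0$, and let the points $y_j$ have weights $w_j\ge0$ with sum $W>0$. In $O(n\log(2+k\max_j\|y_j\|^2/\eta^2))$ polynomial-time iterations, one can find a matrix $G\succeq I$ and a subspace $V$ with the following properties.*

(a) *The vectors $q_j=G^{-1/2}y_j/(\eta^2+y_j^\top G^{-1}y_j)^{1/2}$ satisfy $\sum_jw_jq_jq_j^\top\preceq(2W/k)I$.*

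(b) *$\dim V\le2k$, and $\operatorname{dist}(y,V)^2\le2y^\top G^{-1}y$ for every $y$.*

The third lemma collects facts about Hermite tensors. Here $\mathrm i^2=-1$.

**Lemma 3.3.** *Let $t\le n$ be even, let $z,g$ be independent $\mathcal N(0,I/n)$ vectors in $\mathbb R^n$, and define the real tensor $h=\mathbb E_g(z+\mathrm ig)^{\otimes t}$.*

(a) *$\mathbb E\,p(x+z+\mathrm ig)=p(x)$ for every polynomial $p$, and $\mathbb E\|z\|^{4t}\le5^{2t}$.*

(b) *$\mathbb E\|h\|\le10^{t/2}$, and $\mathbb E\|Qh\|^2\le\operatorname{rank}(Q)\,t!/n^t$ for every fixed orthogonal projector $Q$.*

(c) *For each fixed $z$, the following polynomial in $\Delta\in\mathbb R^n$ is a sum of squares:*
$$2^{t/2}\langle h,\Delta^{\otimes t}\rangle+2\big(16t\|\Delta\|^2/n\big)^{t/2}-\langle z,\Delta\rangle^t.$$

A *pseudo-expectation* of degree $2t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le t$. It satisfies
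$$\|\tilde{\mathbb E}f\|^2\le\tilde{\mathbb E}\|f\|^2\tag{3.1}$$
for every vector $f$ of polynomials of degree at most $t$. We also use the classical fact that nonnegative univariate polynomials and nonnegative binary forms are sums of squares.

### B. Main Results

We first analyze the $\ell_1$ program and the covering algorithm. We then treat signals that are no larger than the noise. Finally, we use the covering to reduce every instance to that case.

**Proof of Theorem 2.1.** The proof has three steps.

*Step 1:* We compare $\hat B$ with any feasible matrix.

*Step 2:* We build a good feasible matrix from the true labels.

*Step 3:* We prove the lower bound.

*Proof of step 1:* Let $\Xi=Y^\top Z-\varepsilon^2I$. Up to terms that do not depend on $B$, the objective in (2.1) equals $\|YB-X\|_F^2-2\langle B,\Xi\rangle$. Hence every feasible $B$ satisfies
$$\|Y\hat B-X\|_F^2\le\|YB-X\|_F^2+4\theta N\sqrt d\,\|\Xi\|_\infty.\tag{3.2}$$
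The entries of $X^\top Z$ are centered Gaussian with variance at most $\varepsilon^2/n$. Each entry of $Z^\top Z-\varepsilon^2I$ is $\varepsilon^2$ times an average of $n$ independent centered variables with bounded subexponential norm. Since $\log N\le n/4$, Bernstein's inequality and a union bound give
$$\mathbb E\|\Xi\|_\infty\le C(\varepsilon+\varepsilon^2)\sqrt{\log(2N)/n}.\tag{3.3}$$

*Proof of step 2:* Assign each column to a subspace containing it. Let $X_\ell$ consist of the $N_\ell$ columns assigned to subspace $\ell$, and let $\Pi_\ell$ be the orthogonal projector onto its row space. Then $\|\Pi_\ell\|_F^2\le d$, so $\|\Pi_\ell\|_1\le N_\ell\sqrt d$.

Let $\Pi$ have diagonal blocks $\Pi_\ell$ and zeros elsewhere. Then $B=\theta\Pi$ is feasible and $XB=\theta X$. Therefore
$$\frac1N\mathbb E\|YB-X\|_F^2\le(1-\theta)^2+\frac{\theta^2\varepsilon^2}{\rho}=\frac{\varepsilon^2}{\rho+\varepsilon^2}.$$
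Together with (3.2) and (3.3), this is the upper bound.

*Proof of step 3:* Draw $Ld$ independent vectors from the prior of Lemma 3.1 with $m=n$ and $a=1+\sqrt n$. Let consecutive groups of $d$ vectors span the subspaces, and repeat each vector $\rho$ times in known positions. The average of the $\rho$ observations of a vector is sufficient for it, and has noise variance $v=\varepsilon^2/(\rho n)$. Since $n(n+2a)a/(a-1)\le n^2(1+9/\sqrt n)$, the risk is at least $(\rho/\varepsilon^2+1+9/\sqrt n)^{-1}$. This implies the claim. ∎

The covering algorithm rests on the fact that a linear map can decorrelate the dataset as a whole, but cannot decorrelate many points from one low-dimensional subspace.

**Proof of Theorem 2.4.** Put $k=33d(2L)^{1/t}$, so that $2k\le132\,dL^{1/t}$.

Given a set $U$ of uncovered points, build a tree of weight vectors on $U$ with depth $t-1$. The root has all weights equal to one. At a node $w$, apply Lemma 3.2 to obtain $G$, $V$ and the vectors $q_j$. For each $p\in U$, the corresponding child is
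$$w^{(p)}_j=w_j\langle q_j,q_p\rangle^2.$$
Discard children with total weight zero. All weights lie in $[0,1]$, because $\|q_j\|\le1$. We write $w(J)=\sum_{j\in J}w_j$.

Suppose that $J\subseteq U$ has $|J|\ge|U|/(2L)$ and that its points are within $\eta$ of one subspace $S$ of dimension at most $d$. At a given node, call $j$ *near* if $y_j^\top G^{-1}y_j\le3\eta^2$. By Lemma 3.2(b), near points are within $\sqrt6\,\eta<3\eta$ of $V$.

*Step 1:* If the near points of $J$ carry less than half of $w(J)$, then some $p$ satisfies
$$w^{(p)}(J)\ge\frac{w(J)}{16d},\qquad w^{(p)}(U)\le\frac{2w(U)}k.\tag{3.4}$$

*Step 2:* At some node, at least $|J|/(2(16d)^{t-1})$ points are near.

*Step 3:* Greedy selection gives the cover.

*Proof of step 1:* Let $P$ be the orthogonal projector onto $G^{-1/2}S$. Since $G^{-1/2}$ is a contraction, $G^{-1/2}y_j$ is within $\eta$ of this subspace for every $j\in J$. If such a $j$ is not near, then
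$$\|Pq_j\|^2\ge\frac{y_j^\top G^{-1}y_j-\eta^2}{y_j^\top G^{-1}y_j+\eta^2}\ge\frac12.$$
Thus $A=\sum_{j\in J}w_jq_jq_j^\top$ satisfies $\operatorname{tr}(PA)\ge w(J)/4$. As $P$ has rank at most $d$,
$$\sum_{p\in J}w_p\,w^{(p)}(J)=\|A\|_F^2\ge\frac{(\operatorname{tr}PA)^2}{d}\ge\frac{w(J)^2}{16d}.$$
So some $p\in J$ satisfies the first inequality in (3.4). The second holds for every $p$, by Lemma 3.2(a).

*Proof of step 2:* Start at the root and apply step 1 for as long as its hypothesis holds. Each application multiplies $w(J)/w(U)$ by at least $k/(32d)>(2L)^{1/t}$. This ratio starts at $1/(2L)$ or more and never exceeds one. Hence there are at most $t-1$ applications.

At the final node, $w(J)\ge|J|/(16d)^{t-1}$, and near points carry at least half of this weight. Each weight is at most one, which proves the claim.

*Proof of step 3:* Choose the subspace in the tree that is within $3\eta$ of the most points of $U$. Remove those points and repeat. While $|U|\ge2N_0$, a suitable $J$ exists by the pigeonhole principle. Each round then removes at least a fraction $1/(4L(16d)^{t-1})$ of $U$. After the stated number of rounds, $|U|\le\max\{2N_0,\delta N\}$. Each tree has at most $tN^{t-1}$ nodes, which gives the running time. ∎

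Next we denoise signals that are no larger than the noise.

**Theorem 3.4 (bounded signals).** *Let $t\le n$ be even, and put $K=L\binom{d+t}{t}$ and $\beta=(K/N)^{1/(4t+2)}$. Suppose we are given two independent observations of $X\in\mathcal X$, each with $\varepsilon=1$. In time $(nN)^{O(t)}$ we can compute an estimate with columns in the unit ball such that*
$$\frac1N\mathbb E\|\hat X-X\|_F^2\le C\Big(\frac{(d+t)L^{1/t}}n+\beta\Big).$$

**Proof.** Define $v(u)=(1,u)^{\otimes t}$. The images of a $d$-dimensional subspace under $v$ span a space of dimension $\binom{d+t}{t}$. Hence
$$M=\frac1N\sum_jv(x_j)v(x_j)^\top$$
has rank at most $K$. From the first observations $y_j'$, form the real symmetric matrix
$$\hat M=\frac1N\sum_j\mathbb E_g\big[v(y_j'+\mathrm ig)\,v(y_j'+\mathrm ig)^\top\big],\qquad g\sim\mathcal N(0,I/n).$$
No complex conjugate is taken, and each expectation is an explicit polynomial in $y'_j$. Let $P$ project onto the top $K$ eigenvectors of $\hat M$, with $P=I$ if $K$ exceeds the dimension. Put $\tau=(\sqrt{18}\,\beta)^t$.

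Now fix a column $x$, with second observation $y=x+z$. Find the smallest $\lambda\in\{0,1/n,2/n,\dots,4\}$ for which some pseudo-expectation of degree $2t$ in the variable $u\in\mathbb R^n$ satisfies
$$\begin{aligned}&\tilde{\mathbb E}\|(I-P)v(u)\|^2\le\tau^2,\\&\tilde{\mathbb E}\big[(\lambda-\|y-u\|^2)\,p(u)^2\big]\ge0\quad\text{whenever }\deg p\le t-1.\end{aligned}\tag{3.5}$$
This is a semidefinite program of size $n^{O(t)}$ with a bounded feasible set. Output the projection of $\tilde{\mathbb E}u$ onto the unit ball, or zero if no $\lambda$ is feasible.

Call the column *good* if $\|(I-P)v(x)\|\le\tau$ and $\|z\|\le2$. Write $\Delta=u-x$ and $\Lambda=\tilde{\mathbb E}\|\Delta\|^{2t}$.

*Step 1:* The expected fraction of columns that are not good is at most $\sqrt2\beta+e^{-n/2}$.

*Step 2:* For a good column, the program is feasible and
$$\Lambda\le4^t\,\tilde{\mathbb E}\langle z,\Delta\rangle^t+(2/n)^t.\tag{3.6}$$

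*Step 3:* We bound the right side of (3.6) and conclude.

*Proof of step 1:* By Lemma 3.3(a), $\mathbb E\hat M=M$. Independence and the inequalities of Jensen and Minkowski give
$$\mathbb E\|\hat M-M\|_F^2\le\frac1N\max_j\mathbb E\big(1+\|y_j'\|^2+\|g\|^2\big)^{2t}\le\frac{18^{2t}}N,$$
where we used $\|y_j'\|^2\le2+2\|y_j'-x_j\|^2$.

Let $P_*$ be an orthogonal projector of the same rank as $P$ whose range contains that of $M$. Since $\langle P_*,\hat M\rangle\le\langle P,\hat M\rangle$,
$$\frac1N\sum_j\|(I-P)v(x_j)\|^2=\langle P_*-P,M\rangle\le\sqrt{2K}\,\|M-\hat M\|_F.$$
The right side has expectation at most $18^t\sqrt{2K/N}=\sqrt2\,\beta\tau^2$. The claim follows from Markov's inequality and the Gaussian bound $\Pr(\|z\|>2)\le e^{-n/2}$.

*Proof of step 2:* Evaluation at $u=x$ satisfies (3.5) whenever $\lambda\ge\|z\|^2$. So the program is feasible, and the selected $\lambda$ is at most $\|z\|^2+1/n$.

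Put $a=\|\Delta\|^2$ and $b=2\langle z,\Delta\rangle+1/n$. Then $b-a$ equals $\lambda-\|y-u\|^2$ plus a nonnegative constant. Since $a^{t-1}$ is a sum of squares of polynomials of degree $t-1$, (3.5) gives $\tilde{\mathbb E}[a^{t-1}(b-a)]\ge0$.

By convexity, $b^t-a^t-ta^{t-1}(b-a)$ is a nonnegative binary form in $(a,b)$. It is therefore a sum of squares of polynomials of degree at most $t$ in $u$. It follows that $\Lambda=\tilde{\mathbb E}a^t\le\tilde{\mathbb E}b^t$. Finally, $4^ts^t+(2/n)^t-(2s+1/n)^t$ is a nonnegative polynomial in $s$. Substituting $s=\langle z,\Delta\rangle$ proves (3.6).

*Proof of step 3:* Let $T=[\,-x\ \ I\,]^{\otimes t}$. Then $Tv(u)=\Delta^{\otimes t}$, and $T$ has operator norm at most $2^{t/2}$. Let $Q$ be the orthogonal projector onto the range of $TP$. It has rank at most $K$ and is independent of $z$.

Let $h$ be the tensor of Lemma 3.3. Because $(I-Q)TP=0$,
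$$\langle h,\Delta^{\otimes t}\rangle=\langle Qh,\Delta^{\otimes t}\rangle+\langle(I-Q)h,\,T(I-P)v(u)\rangle.$$
Using (3.1) and (3.5), we obtain
$$\tilde{\mathbb E}\langle h,\Delta^{\otimes t}\rangle\le\|Qh\|\sqrt\Lambda+2^{t/2}\|h\|\tau,\qquad\tilde{\mathbb E}\|\Delta\|^t\le\sqrt\Lambda.$$
Lemma 3.3(c) and (3.6) now give
$$\Lambda\le C^t\Big[\big(\|Qh\|+(t/n)^{t/2}\big)\sqrt\Lambda+\|h\|\beta^t+n^{-t}\Big].$$
Solving this quadratic inequality yields, for a good column,
$$\Lambda\le C^t\big[\|Qh\|^2+(t/n)^t+\|h\|\beta^t\big].\tag{3.7}$$
By Lemma 3.3(b) and $Kt!\le L(d+t)^t$, the right side of (3.7) has expectation at most $C^t[L(d+t)^t/n^t+\beta^t]$.

To pass to the output, let $m=\tilde{\mathbb E}a$. The polynomial $a^t-m^t-tm^{t-1}(a-m)$ is nonnegative in $a$, so $m^t\le\Lambda$. By (3.1),
$$\|\tilde{\mathbb E}u-x\|^2\le m\le\Lambda^{1/t}.$$
Projection onto the unit ball cannot increase this error. By Jensen's inequality, good columns contribute at most $C((d+t)L^{1/t}/n+\beta)$ to the risk. Every other column has squared error at most $4$, and step 1 bounds their contribution. ∎

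We now combine the preceding results.

**Proof of Theorem 2.2.** If $t>n$, return $Y$. Otherwise we proceed in three steps.

*Step 1:* We create three independent observations and use the first to group the points.

*Step 2:* Within each group, we reduce to bounded signals.

*Step 3:* We add up the errors.

*Proof of step 1:* Draw matrices $F_1,F_2,F_3$ with independent $\mathcal N(0,3\varepsilon^2/n)$ entries, and let $\bar F$ be their average. Put $Y^{(s)}=Y+F_s-\bar F$. A covariance calculation shows that the matrices $Z^{(s)}=Y^{(s)}-X$ are independent, with independent $\mathcal N(0,3\varepsilon^2/n)$ entries.

Let $\mathcal E$ be the event that every column of $Z^{(1)}$ has norm at most $4\varepsilon$. Then $\Pr(\mathcal E^c)\le Ne^{-n/2}\le e^{-n/4}$.

Apply Theorem 2.4 to $Y^{(1)}$ with $\eta=4\varepsilon$ and $\delta=1/n$. This gives disjoint groups of points, numbering at most
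$$L'=5L(16d)^{t-1}\log n.$$
Each group has a subspace $V$ of dimension at most $132\,dL^{1/t}$, and each of its members satisfies
$$\operatorname{dist}(x_j,V)\le12\varepsilon+\|z_j^{(1)}\|.\tag{3.8}$$
On $\mathcal E$, this distance is at most $16\varepsilon$, and at most $N/n$ points are ungrouped.

*Proof of step 2:* Condition on $Y^{(1)}$. In a group with subspace $V$, define
$$\tilde x_j=\frac{P_{V^\perp}x_j}{16\varepsilon}.$$
These vectors again lie in a union of $L$ subspaces of dimension at most $d$. On $\mathcal E$ they also lie in the unit ball.

Applying the same map to $Y^{(2)}$ and $Y^{(3)}$ gives two independent observations of each $\tilde x_j$, with noise covariance $3P_{V^\perp}/(256n)$. Add independent Gaussian noise to bring this covariance up to $I/n$.

If $E_2\le E_1$, estimate the $\tilde x_j$ by Theorem 3.4. Otherwise use (2.1) with noise level one, and project the columns onto the unit ball. Call the estimates $e_j$, and output
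$$\hat x_j=P_Vy_j^{(3)}+16\varepsilon\,e_j.$$
For ungrouped points, output $y_j^{(3)}$.

*Proof of step 3:* A grouped point satisfies
$$\|\hat x_j-x_j\|^2\le2\|P_Vz_j^{(3)}\|^2+512\,\varepsilon^2\|e_j-\tilde x_j\|^2.$$
The first term has conditional expectation at most $C\varepsilon^2dL^{1/t}/n$. On $\mathcal E$, ungrouped points contribute at most $3\varepsilon^2/n$ to the risk.

For the second term on $\mathcal E$, let $N_b$ denote the sizes of the nonempty groups. If Theorem 3.4 is used, its first term gives $C(d+t)L^{1/t}/n$. By concavity and $K\le L(2d)^t$, its second term averages to at most a constant times
$$\sum_b\frac{N_b}N\Big(\frac K{N_b}\Big)^{\frac1{4t+2}}\le\Big(\frac{KL'}N\Big)^{\frac1{4t+2}}\le CE_2.$$
If (2.1) is used, Theorem 2.1 bounds the average error by
$$\sum_b\frac{N_b}N\left(\frac{Ld}{N_b}+C\sqrt{\frac{d\log2N}n}\right)\le CE_1.$$

On $\mathcal E^c$, inequality (3.8) and $\|e_j\|\le1$ bound the conditional expected squared error of each point by $C(\varepsilon^2+\|z_j^{(1)}\|^2)$. By the Cauchy–Schwarz inequality, this event contributes at most $C\varepsilon^2e^{-n/8}\le C\varepsilon^2/n$. Adding the contributions proves the risk bound. The running time follows from Theorems 2.4 and 3.4. ∎

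**Proof of Corollary 2.3.** The assumptions give $L^{1/t}\le n^\gamma$ and $E_2\le\sqrt d/n$. Apply Theorem 2.2, or return zero if $\varepsilon^2d/n\ge1$.

For the lower bound, draw the columns independently in one known $d$-dimensional subspace, using the prior of Lemma 3.1 with $m=d$ and $a=2$. Here $v=\varepsilon^2/n$ and $2d(d+4)\le10d^2$. The risk is therefore at least $(n/(\varepsilon^2d)+10)^{-1}$. ∎

## IV. Conclusions

Data on a union of subspaces can be denoised in polynomial time without incoherence, inradius or sampling assumptions. With few points and noise that is not too small, $\ell_1$ self-representation matches an estimator that knows the labels. With polynomially many points, covering followed by semidefinite programming comes within a factor $O(n^\gamma)$ of an estimator that knows the subspaces, at every noise level.

We have not determined the best polynomial-time risk between these two sampling regimes. Low-degree lower bounds for Gaussian mixtures [24], [25] suggest that it exceeds the minimax risk there. The exponents in Corollary 2.3 are too large for practical use, and we do not know whether $n^\gamma$ can be replaced by a constant in polynomial time.

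## Appendix A: Proof of Lemma 3.1

Let $\pi$ be a continuously differentiable, compactly supported prior density on $\mathbb R^m$. The van Trees inequality [26] bounds the Bayes risk from below by $m^2/(m/v+\mathbb E\|\nabla\log\pi\|^2)$.

Take $\pi(u)\propto(1-\|u\|^2)_+^a$. Then $s=\|u\|^2$ has the $\mathrm{Beta}(m/2,a+1)$ distribution, and
$$\mathbb E\|\nabla\log\pi\|^2=4a^2\,\mathbb E\frac{s}{(1-s)^2}=\frac{m(m+2a)\,a}{a-1}.\qquad∎$$

## Appendix B: Proof of Lemma 3.2

Define
$$\Phi(G)=I+\frac kW\sum_j\frac{w_j\,y_jy_j^\top}{\eta^2+y_j^\top G^{-1}y_j}.$$
This map preserves the positive semidefinite order, and $\Phi(I)\succeq I$. Its iterates from $I$ therefore increase. They are bounded above by $(1+k\max_j\|y_j\|^2/\eta^2)I$.

Stop at the first iterate $G$ with $\Phi(G)\preceq2G$. Every earlier step at least doubles the determinant, which bounds the number of iterations.

Conjugating $G\preceq\Phi(G)\preceq2G$ by $G^{-1/2}$ gives
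$$I\preceq G^{-1}+\frac kW\sum_jw_jq_jq_j^\top\preceq2I.$$
The right inequality proves (a). The left inequality and $\|q_j\|\le1$ give $\operatorname{tr}(I-G^{-1})\le k$. Since $G\succeq I$, at most $2k$ eigenvalues of $G$ exceed $2$. Let $V$ be the span of their eigenvectors. Then $P_{V^\perp}\preceq2G^{-1}$, which proves (b). ∎

## Appendix C: Proof of Lemma 3.3

(a) The law of $z+\mathrm ig$ is invariant under multiplication by complex numbers of modulus one. Hence all its nonconstant monomials have mean zero. Also,
$$\mathbb E\|z\|^{4t}=\prod_{j=0}^{2t-1}(1+2j/n)\le5^{2t}.$$

(b) By Jensen's inequality, $\mathbb E\|h\|\le\mathbb E(\|z\|^2+\|g\|^2)^{t/2}$. This is at most $10^{t/2}$ by (a) and Minkowski's inequality.

The tensor $n^{t/2}h$ is the Hermite tensor of order $t$ in the standard Gaussian vector $\sqrt n\,z$. Orthogonality of Hermite polynomials gives $\mathbb E\langle h,A\rangle^2=t!\,n^{-t}\|\operatorname{Sym}A\|^2$ for every tensor $A$. Summing over an orthonormal basis of the range of $Q$ proves the second bound.

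(c) Put $s=\langle z,\Delta\rangle$ and $r=\|\Delta\|/\sqrt n$. Then
$$\langle h,\Delta^{\otimes t}\rangle=H(s,r):=\prod_{j=1}^{t/2}(s^2-\zeta_j^2r^2),$$
where $\pm\zeta_j$ are the roots of the Hermite polynomial $\mathrm{He}_t$. These roots satisfy $\zeta_j^2\le4t$.

If $s^2\ge8tr^2$, then $2^{t/2}H\ge s^t$. Otherwise both $s^t$ and $|H|$ are at most $(8tr^2)^{t/2}$. In both cases the binary form
$$F(s,r)=2^{t/2}H(s,r)+2(16tr^2)^{t/2}-s^t$$
is nonnegative, so $F=\sum_jf_j^2$ for some binary forms $f_j$.

Write $f_j=A_j(s,r^2)+rB_j(s,r^2)$. Since $F$ is even in $r$, averaging over $\pm r$ gives $F=\sum_j(A_j^2+r^2B_j^2)$. As $r^2$ is a sum of squares in $\Delta$, so is $F$. ∎
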